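# SHARP ESTIMATES OF THE LEAST EXACT PARAMETER OF LOWER ORDER PENALTY FUNCTIONS UNDER CONVEX QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how much the worst-case least exact penalty parameter decreases when the order $\gamma\in(0,1]$ of the penalty is lowered. We consider convex quadratic programs over a polytope in $[-1,1]^n$ with a fixed number $m$ of convex quadratic constraints, a Slater point, and integer data bounded by $2^B$, where $B\ge\log_2 n$. For fixed $\gamma$ and large $n$, the logarithm of the worst-case parameter is shown to be of exact order $Bn^{\max\{1,\,m-\lfloor\log_2(1/\gamma)\rfloor\}}$. A two-sided estimate uniform in $\gamma$ is also obtained. For a generalized augmented Lagrangian of order $\gamma$, the same lower bound holds for the sum of the penalty parameter and the norm of the multiplier. If $m\ge2$ and one binary variable is allowed, the logarithm can be of order at least $Bn^m$ for every fixed $\gamma$.

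*MSC subject classification.* Primary: 90C30, 90C25, 90C20.
*Key words.* Generalized augmented Lagrangian, lower order penalty function, least exact penalty parameter, convex quadratic constraint, error bound.

## 1. Introduction.

An exact penalty function is useful only if its parameter is of manageable size. Huang and Yang (2003) introduced generalized augmented Lagrangians, whose augmenting functions need not be convex, and derived from them several penalty functions of order $\gamma<1$. One of their motivations was that such functions may need a smaller parameter than the $l_1$ penalty function; see Rubinov et al. (1999, 2002). Their Theorems 4.7 and 4.8 show that two of these functions are exact simultaneously, and that both are exact whenever the $l_1$ penalty function is. These theorems do not say how much is saved by lowering the order. A general theory of exactness and of the least exact parameter is given in Dolgopolik (2016).

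In this paper, we answer this question for convex quadratic constraints. Let the number $m$ of constraints be fixed, and let the $n$ variables range over a polytope in $[-1,1]^n$. Assume that Slater's condition holds and that the data are integers bounded by $2^B$, with $B\ge\log_2n$. Every order $\gamma\le1$ is then exact, so only the size of the parameter is at issue. We prove that, for fixed $\gamma$ and large $n$, the worst-case number of binary digits of the least exact parameter is

$$\Theta\big(Bn^{\max\{1,\;m-\lfloor\log_2(1/\gamma)\rfloor\}}\big).$$

For three constraints, for instance, the order is $Bn^3$ if $\gamma>1/2$, it is $Bn^2$ if $1/4<\gamma\le1/2$, and it is $Bn$ if $\gamma\le1/4$. Thus no fixed order above $1/2$ improves the growth rate of the $l_1$ penalty, while each halving of the order removes one factor $n$ until only one is left.

The closest earlier results concern error bounds. For convex quadratic inequalities, a Lipschitz error bound under Slater's condition was obtained in Luo and Luo (1994). Without that condition, Wang and Pang (1994) obtained a bound of order $2^{-d}$, where $d$ is their degree of singularity. Both results assert the existence of a constant, whereas we need its size at each order. The estimates of such constants for general polynomial systems in Basu and Mohammad-Nezhad (2024) have a number of digits at least exponential in $n$. For few quadratic constraints, the methods of Barvinok (1993) and Grigoriev and Pasechnik (2005) lead to numbers with $Bn^{O(m)}$ digits, and the algebraic degrees involved were computed in Nie and Ranestad (2009). For mixed-integer quadratic programs with linear constraints, parameters of polynomial size were obtained in Gu et al. (2020).

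The usual source of very large or very small numbers is Khachiyan's chain of repeated squarings; see Bienstock et al. (2023), Pataki and Touzov (2024). In that chain, each quadratic constraint doubles the number of digits. We construct systems in which each *convex* quadratic constraint multiplies the number of digits by a factor proportional to $n$. We are not aware of an earlier convex system with this property. The construction simulates the classical recursion $\theta_{j+1}=\theta_j^D$ used for Łojasiewicz exponents; see Example 1 in Basu and Mohammad-Nezhad (2024). Its bookkeeping is borrowed from the power balance for scattering variables in electrical networks (Belevitch 1968).

The paper is organized in the following way. In §2, we define the class of programs and prove the upper estimate. In §3, we construct ellipsoids with small integer data whose intersection is very small but has interior points. In §4, we derive the matching lower estimate, compare several penalty functions, and consider a binary variable.

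## 2. Least exact penalty parameter and error bounds.

Consider the constrained program

$$\text{(P)}\qquad \inf\ f(x)\quad\text{s.t. } x\in X,\quad g_j(x)\le0,\quad j=1,\dots,m.$$

Let $X_0$ be its feasible set and $M_P$ its optimal value. Put $V(x)=\sum_jg_j^+(x)$, where $a^+=\max\{a,0\}$. The generalized augmented Lagrangian of Huang and Yang (2003) with augmenting function $\|u\|_1^\gamma$ is

$$l_\gamma(x,y,r)=\inf\{f(x)-\langle y,u\rangle+r\|u\|_1^\gamma:\ g_j(x)+u_j\le0,\ j=1,\dots,m\},\qquad x\in X.$$

At $y=0$ it reduces to the penalty function $q_\gamma(x,r)=f(x)+rV(x)^\gamma$.

**DEFINITION 2.1.** The *least exact penalty parameter of order* $\gamma$ is

$$r_\gamma=\sup_{x\in X\setminus X_0}\frac{(M_P-f(x))^+}{V(x)^\gamma},$$

with $r_\gamma=0$ if $X=X_0$.

If $r>r_\gamma$, then minimizing $q_\gamma(\cdot,r)$ over $X$ gives the optimal value and the optimal set of (P). If $0\le r<r_\gamma$, it gives a smaller value.

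**DEFINITION 2.2.** Let $n,m,B$ be positive integers with $B\ge\log_2n$. The class $\mathcal P(n,m,B)$ consists of the programs (P) such that

(a) $X\subset[-1,1]^n$ is given by finitely many linear inequalities;

(b) $g_j(x)=x^TA_jx+b_j^Tx+c_j$ with $A_j$ symmetric and positive semidefinite, and $f$ has the same form;

(c) all data in (a) and (b) are integers of absolute value at most $2^B$;

(d) some $x\in X$ satisfies $g_j(x)<0$ for all $j$.

We denote by $R_\gamma(n,m,B)$ the supremum of $r_\gamma$ over this class.

Throughout, $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, the positive constants $c,C,n_0$ and those implied by $O(\cdot)$ depend only on $m$, and they may change from line to line. Since $n\le2^B$, the functions $f,g_j$ and their gradients are bounded by $2^{O(B)}$ on $X$. Our estimates are expressed through

$$E(\gamma)=1+\gamma n+\sum_{k=0}^{m-2}\big(\gamma-2^{-k-1}\big)^+\,n^{m-k}.\tag{1}$$

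The first lemma is a standard quantitative form of the theorem of Hoffman (1952).

**LEMMA 2.1.** *Let $M$ be an integer matrix with $n$ columns and entries bounded by $2^B$. Let $a$ be a real vector such that $T=\{x:Mx\le a\}\ne\varnothing$. Then*

$$\operatorname{dist}(x,T)\le(n2^B)^n\,\|(Mx-a)^+\|_\infty,\qquad\forall\,x\in R^n.$$

PROOF. Let $z$ be the projection of $x$ on $T$, and suppose that $z\neq x$. Then $x-z=M_0^Ty$, where $y\ge0$ and $M_0$ consists of linearly independent rows active at $z$. Hence

$$\|x-z\|^2=y^TM_0(x-z)\le\sqrt n\,\|y\|\,\|(Mx-a)^+\|_\infty .$$

Since $\det M_0M_0^T\ge1$ and $\|M_0\|\le n2^B$, the least singular value of $M_0$ is at least $(n2^B)^{1-n}$. So $\|y\|\le(n2^B)^{n-1}\|x-z\|$, and the result follows. □

The next lemma bounds the Slater margin of a subsystem. Its proof uses the generalized characteristic polynomial of Canny (1990). A related deformation argument appears in Jeronimo et al. (2013).

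**LEMMA 2.2.** *Let* (P) *belong to $\mathcal P(n,m,B)$, let $1\le s\le m$, and put $\omega^*=\min_{x\in X}\max_{j\le s}g_j(x)$. Then $\omega^*\le-2^{-CBn^s}$.*

PROOF. By Definition 2.2(d), $\omega^*<0$. Let $x^*$ be a minimizer. Let $Y=\{x:Mx=a\}$ be defined by a maximal linearly independent set of inequalities of $X$ active at $x^*$. The points of $Y$ near $x^*$ belong to $X$. By convexity, $x^*$ therefore minimizes $\max_{j\le s}g_j$ over $Y$.

Let $\Delta$ be the unit simplex in $R^s$. For $\varepsilon>0$ and $\lambda\in\Delta$, put

$$\phi_\varepsilon(\lambda)=\min_{x\in Y}\Big\{\sum_{j\le s}\lambda_jg_j(x)+\varepsilon\|x\|^2\Big\},\qquad\omega(\varepsilon)=\max_{\lambda\in\Delta}\phi_\varepsilon(\lambda).$$

By the minimax theorem, $\omega^*\le\omega(\varepsilon)\le\omega^*+\varepsilon\|x^*\|^2$. Write $\Lambda=\sum_j\lambda_j$ and define

$$W=\begin{pmatrix}2\sum_j\lambda_j(A_j+\varepsilon I)&\Lambda M^T\\ \Lambda M&0\end{pmatrix},\qquad w=\begin{pmatrix}\sum_j\lambda_jb_j\\-\Lambda a\end{pmatrix},$$

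$$P=\det\begin{pmatrix}W&w\\w^T&2\sum_j\lambda_jc_j\end{pmatrix},\qquad Q=2\Lambda\det W.$$

On $\Delta$ the matrix $W$ is invertible, and the optimality conditions give

$$\phi_\varepsilon=\sum_j\lambda_jc_j-\tfrac12w^TW^{-1}w=P/Q.$$

Both $P$ and $Q$ are integer polynomials in $(\lambda,\varepsilon)$, homogeneous in $\lambda$ of the same degree $d$, where $2\le d\le2n+1$. Call the sum of the absolute values of the coefficients of a polynomial its *length*. Expanding the determinants shows that $P$ and $Q$ have length $2^{O(Bn)}$.

For $t>0$, let $\omega=\omega(t,\varepsilon)$ be the maximum of $(P+t\sum_j\lambda_j^d)/Q$ on $\Delta$. Let $\lambda$ be a maximizer and $J$ its support. The quotient is homogeneous of degree zero, so

$$\partial_{\lambda_j}(P-\omega Q)+td\,\lambda_j^{d-1}=0,\qquad j\in J.\tag{2}$$

There are $O(n^{s-1})$ monomials $\lambda^\alpha$ of degree $s(d-1)$ in the variables indexed by $J$. Each is divisible by $\lambda_j^{d-1}$ for some $j\in J$. Fix such a $j$ for each $\alpha$, and multiply equation $j$ of (2) by $\lambda^\alpha/\lambda_j^{d-1}$. This gives a square linear system

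$$\big(N_J(\omega,\varepsilon)+td\,I\big)(\lambda^\alpha)_\alpha=0$$

with a nonzero solution. Hence the polynomial

$$Z_J(\omega,t,\varepsilon)=\det\big(N_J(\omega,\varepsilon)+td\,I\big)$$

vanishes at $(\omega(t,\varepsilon),t,\varepsilon)$. It has integer coefficients, and it is nonzero because its leading coefficient in $t$ is a power of $d$. The entries in each row of the matrix have total length $2^{O(Bn)}$. So $Z_J$ has length $2^{O(Bn^s)}$.

Let $Z_J'(\omega,\varepsilon)$ be the coefficient of the lowest power of $t$ occurring in $Z_J$. Let $Z_J''(\omega)$ be the coefficient of the lowest power of $\varepsilon$ occurring in $Z'_J$. For fixed $\varepsilon$, let $t\downarrow0$ along a sequence on which $J$ is constant. Since $\omega(t,\varepsilon)\to\omega(\varepsilon)$, we get $Z'_J(\omega(\varepsilon),\varepsilon)=0$. Now let $\varepsilon\downarrow0$ along a sequence on which this $J$ is constant. We get $Z''_J(\omega^*)=0$.

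A nonzero root of a nonzero integer polynomial has absolute value at least the reciprocal of its length. This proves the lemma. □

The square-root step in the next proof is in the spirit of Wang and Pang (1994). The new point is that the constraints along which the curvature is smallest can be treated together by Lemma 2.2.

**THEOREM 2.1 (ERROR BOUNDS OF DYADIC ORDER).** *Let* (P) *belong to $\mathcal P(n,m,B)$, and let $k\in\{0,\dots,m-1\}$. Then*

$$\operatorname{dist}(x,X_0)\le2^{CBn^{m-k}}\,V(x)^{2^{-k}},\qquad\forall\,x\in X.$$

PROOF. Let $z$ be the projection of $x$ on $X_0$. Put

$$w=(x+z)/2,\qquad u=V(x),\qquad\delta_j=(x-z)^TA_j(x-z).$$

Number the constraints so that $\delta_1\le\dots\le\delta_m$. We have

$$g_j(w)=\tfrac12\big(g_j(x)+g_j(z)\big)-\tfrac14\delta_j\le\tfrac12u-\tfrac14\delta_j.\tag{3}$$

Let $S_i=\{x'\in X:g_j(x')\le0,\ j\le i\}$ and $d_i=\operatorname{dist}(w,S_i)$. Since $\|x-z\|\le\|x-w\|+d_m$, we have $\operatorname{dist}(x,X_0)\le2d_m$.

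Put $s=m-k$. By Lemma 2.2, some $\bar x\in X$ satisfies $g_j(\bar x)\le-\mu$ for $j\le s$, where $\mu=2^{-CBn^s}$. As in Robinson (1975), convexity gives $(\mu w+u\bar x)/(\mu+u)\in S_s$. Thus

$$d_s\le2\sqrt n\,u/\mu.\tag{4}$$

Next, consider the polyhedron

$$T_i=\{x'\in X:\ A_j(x'-z)=0,\ \ g_j(z)+b_j^T(x'-z)\le0,\ \ j\le i\},$$

which contains $z$. The identity

$$g_j(x')=g_j(z)+b_j^T(x'-z)+(x'+z)^TA_j(x'-z)$$

shows that $T_i\subset S_i$. We also have $\|A_j(w-z)\|^2\le\|A_j\|\delta_j/4$. By the same identity and (3), $w$ violates each relation defining $T_i$ by at most $2^{O(B)}(u+\sqrt{\delta_i})$. Lemma 2.1 yields

$$d_i\le2^{O(Bn)}\big(u+\sqrt{\delta_i}\big).\tag{5}$$

Let $G=2^{O(B)}$ be a common Lipschitz constant of the $g_j$ on $X$, and let $i<m$. If $\delta_{i+1}\ge2u+4Gd_i$, then (3) shows that the point of $S_i$ nearest to $w$ lies in $S_{i+1}$. In this case $d_{i+1}=d_i$. Otherwise, (5) gives

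$$d_{i+1}\le2^{O(Bn)}\big(u+\sqrt{2u+4Gd_i}\big).$$

Since $u+d_i\le2^{O(B)}$, in both cases

$$u+d_{i+1}\le H\sqrt{u+d_i},\qquad\text{where } 1\le H=2^{O(Bn)}.$$

Applying this for $i=s,\dots,m-1$ gives $d_m\le H^2(u+d_s)^{2^{-k}}$. Together with (4), this completes the proof. □

**THEOREM 2.2 (UPPER ESTIMATE).** *For all $n\ge1$, $B\ge\max\{1,\log_2n\}$ and $\gamma\in(0,1]$, we have $R_\gamma(n,m,B)\le2^{CB\,E(\gamma)}$.*

PROOF. Fix a program in the class and $x\in X\setminus X_0$. The function

$$\chi(\gamma)=\log_2\big(\operatorname{dist}(x,X_0)/V(x)^\gamma\big)$$

is affine in $\gamma$. The function $E$ is affine between consecutive points of the set $\{0,2^{1-m},\dots,1/2,1\}$.

We have $\chi(0)\le CB$ and $E(0)=1$. For $0\le k\le m-1$, Theorem 2.1 gives $\chi(2^{-k})\le CBn^{m-k}$, while $E(2^{-k})\ge2^{-m}n^{m-k}$. Hence $\chi\le CBE$ at these points, and therefore on $[0,1]$. Finally, $M_P-f(x)\le2^{O(B)}\operatorname{dist}(x,X_0)$ and $E\ge1$. □

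## 3. Nearly tangent ellipsoids.

In this section, $K\ge1$ is fixed and constants depend only on $K$. Let $D\ge4$ be an integer, let $\tau>0$ be small, and put

$$\delta=\tau^{(D/2)^K}.$$

We construct $K+1$ ellipsoids in $O(D)$ variables whose intersection has interior points and diameter $O(\delta)$. They come from a function $\Phi(\lambda,z)$ which is affine in $\lambda\in R^K$ and quadratic in $z$.

Let $e_1,\dots,e_K$ be the unit coordinate vectors of $R^K$. For $\|\lambda\|<1$ and $e\in\{\pm e_1,\dots,\pm e_K\}$, put

$$\rho=\sqrt{1-\|\lambda\|^2},\qquad\ell_e=1-\langle\lambda,e\rangle,\qquad\lambda_e^\perp=\lambda-\langle\lambda,e\rangle e,\qquad F_e(\lambda)=\frac{\rho-\ell_e}{\rho+\ell_e}.$$

**DEFINITION 3.1.** A *cell* of direction $e$ consists of three affine functions of $z$: a real *input* $p$, a real *output* $p'$, and a vector $\eta$ orthogonal to $e$. Its *form* is

$$\Psi=(1-\langle\lambda,e\rangle)\big((p+p')^2+\|\eta\|^2\big)+(1+\langle\lambda,e\rangle)(p-p')^2-2(p-p')\langle\lambda,\eta\rangle,$$

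and its *loss* is $p^2-p'^2$. The cell is *balanced* at $(\lambda,z)$ if

$$p'=F_e(\lambda)\,p,\qquad\eta=(p-p')\lambda_e^\perp/\ell_e.\tag{6}$$

**LEMMA 3.1.** *For $\|\lambda\|<1$,*

$$\Psi=2\rho\,(p^2-p'^2)+\frac{\big(\ell_e(p+p')-\rho(p-p')\big)^2+\|\ell_e\eta-(p-p')\lambda_e^\perp\|^2}{\ell_e}.\tag{7}$$

*Both squares in the fraction vanish where the cell is balanced.*

PROOF. Expand the squares, and use $\rho^2+\|\lambda_e^\perp\|^2=\ell_e(1+\langle\lambda,e\rangle)$ and $\langle\lambda_e^\perp,\eta\rangle=\langle\lambda,\eta\rangle$. The last statement is a rearrangement of (6). □

We join weighted cells in two ways. In both, the vector $\eta$ of every cell consists of $K-1$ new variables.

A *chain* with input $s_0$ has new variables $s_1,\dots,s_D$. For $i=1,\dots,D$, it has a cell of direction $e_K$ and weight $1$, with input $s_{i-1}$ and output $s_i$. Its total weighted loss is $s_0^2-s_D^2$. We call $s_D$ its *end*.

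The *$j$th ladder* has new variables $v_{j,1},\dots,v_{j,D}$ and $w_{j,0},\dots,w_{j,D-1}$. We set $v_{j,0}=1$ and $w_{j,D}=0$. For $i=1,\dots,D$, it has the following two cells, each of weight $1/2$.

| direction | input | output |
|---|---|---|
| $e_j$ | $v_{j,i-1}+w_{j,i}$ | $w_{j,i-1}+v_{j,i}$ |
| $-e_j$ | $v_{j,i-1}-w_{j,i}$ | $w_{j,i-1}-v_{j,i}$ |

Its total weighted loss telescopes to $1-v_{j,D}^2-w_{j,0}^2$.

The whole system also contains one *closing cell*, of direction $e_K$ and weight $-1$. This cell has no new variables, and we denote its data by $p_0,p_0',\eta_0$.

(a) If $K=1$, take one chain with input $1-\tau^2$. Let $p_0=1+\tau^2$, $p_0'=2\tau$ and $\eta_0=0$.

(b) If $K\ge2$, take the ladders $1,\dots,K-1$. Take $2K-1$ chains, with inputs

$$\tfrac45v_{K-1,D};\qquad v_{j,D}\ \ (1\le j\le K-2);\qquad w_{j,0}\ \ (1\le j\le K-1);\qquad\tfrac{K-2}2 .$$

Let

$$p_0=\tfrac K2,\qquad p'_0=\tfrac35v_{K-1,D},\qquad\eta_0=(\tau,v_{1,D},\dots,v_{K-2,D},0).$$

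Let $z\in R^N$ collect all the variables, so that $N=K(4K-3)D$. Let $z_1$ be the end of the first chain listed, and let $d(z)$ be the vector of the ends of all chains. Define $\Phi(\lambda,z)$ to be the weighted sum of the forms of all cells.

**LEMMA 3.2.** (i) *The weighted sum of all losses equals $-\|d(z)\|^2$.*

(ii) *There is $c\in(0,1)$, independent of $D$ and $\tau$, such that for $\|\lambda\|\le c$ the quadratic part of $\Phi(\lambda,\cdot)$ is at least $\frac14\|z\|^2$.*

PROOF. (i) For $K=1$, use $(1-\tau^2)^2=(1+\tau^2)^2-(2\tau)^2$. For $K\ge2$, use $(3/5)^2+(4/5)^2=1$ and $K-1+(K-2)^2/4=K^2/4$.

(ii) At $\lambda=0$, the form of a cell is $2p^2+2p'^2+\|\eta\|^2$. The mixed terms of each pair of ladder cells cancel, so the quadratic part of $\Phi(0,\cdot)$ is diagonal. The cells of positive weight give each variable $s,v,w$ a coefficient at least $2$, and each $\eta$-variable a coefficient at least $1/2$. The closing cell subtracts at most $1$, and only from the coefficients of the $v_{j,D}^2$. So the quadratic part of $\Phi(0,\cdot)$ is at least $\frac12\|z\|^2$.

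Each variable occurs in $O(1)$ cells, and each cell involves $O(1)$ variables with coefficients $O(1)$. Hence the Hessian in $z$ of $\partial\Phi/\partial\lambda_j$ has norm $O(1)$, and (ii) follows. □

**LEMMA 3.3.** *There is $\tau_0>0$, independent of $D$, such that for $0<\tau\le\tau_0$ all cells are balanced at some point $(\lambda^*,z^*)$ with*

$$\|\lambda^*\|\le C\tau,\qquad\|z^*\|_\infty\le1/2,\qquad z_1^*>0.$$

*At this point, the data $p,p',\eta$ of the last cell of every chain are bounded by $C\delta$.*

PROOF. Consider the map

$$\lambda\mapsto\theta=\big(\lambda_1/\ell_{e_K},\dots,\lambda_{K-1}/\ell_{e_K},F_{e_K}(\lambda)\big).$$

It fixes $0$, and its Jacobian there is $\operatorname{diag}(1,\dots,1,1/2)$. So for small $\tau$ we may regard $\lambda$ as a continuous function of $\theta\in[0,2\tau]^K$. Then $\|\lambda\|\le C\tau$, and $\theta_j/2\le\lambda_j\le2\theta_j$ for $j<K$. We assume that $\tau\le1/32$.

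We first balance the ladders and chains for an arbitrary $\theta$ in this cube. For the $j$th ladder, put

$$\alpha=\frac{F_{e_j}+F_{-e_j}}2,\qquad\beta=\frac{F_{e_j}-F_{-e_j}}2=\frac{2\rho\lambda_j}{(1+\rho)^2-\lambda_j^2}.$$

For small $\tau$ we have $|\alpha|\le1/4$ and $0\le\beta\le\frac23\lambda_j\le1/4$. With the index $j$ omitted, the first equations in (6) for the ladder cells are equivalent to

$$v_i=\beta v_{i-1}+\alpha w_i,\qquad w_{i-1}=\alpha v_{i-1}+\beta w_i,\qquad i=1,\dots,D.$$

They are solved by

$$\pi_D=0,\qquad\pi_{i-1}=\alpha+\frac{\beta^2\pi_i}{1-\alpha\pi_i},\qquad v_i=\frac{\beta v_{i-1}}{1-\alpha\pi_i},\qquad w_i=\pi_iv_i .$$

By backward induction, $|\pi_i|\le1/3$. So the ladder variables are continuous in $\theta$ and bounded by $1/3$. Moreover,

$$0\le v_{j,D}\le\lambda_j^D\le(2\theta_j)^D,\qquad\text{and } v_{j,D}>0\text{ if }\theta_j>0.\tag{8}$$

In each chain, set $s_i=\theta_K^is_0$. Define the $\eta$-variables by (6). All these variables are $O(\tau)$, and now every cell except the closing cell is balanced.

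If $K=1$, the closing cell is balanced for $\theta_1=2\tau/(1+\tau^2)$. If $K\ge2$, it is balanced exactly when

$$\theta=\Big(\frac{\tau}{p_0-p'_0},\ \frac{v_{1,D}}{p_0-p'_0},\ \dots,\ \frac{v_{K-2,D}}{p_0-p'_0},\ \frac{6\,v_{K-1,D}}{5K}\Big).\tag{9}$$

Here $p_0-p_0'\ge1/2$, and $0\le v_{j,D}\le(4\tau)^D\le\tau$ by (8). So the right side of (9) is a continuous map of $[0,2\tau]^K$ into itself. Brouwer's theorem gives a solution. By (8) and (9), it satisfies

$$0<\theta_1\le2\tau,\qquad0<\theta_{j+1}\le2(2\theta_j)^D\le\theta_j^{D/2},\qquad j=1,\dots,K-1.$$

In both cases it follows that $z_1^*>0$. Since $2\tau\le\tau^{2/3}$ and $D\ge4$, we also get

$$\theta_K^{D-1}\le(2\tau)^{(D-1)(D/2)^{K-1}}\le\delta.$$

The last cell of a chain has input $\theta_K^{D-1}s_0$, where $|s_0|\le K$. The final assertion now follows from (6). □

**THEOREM 3.1 (NEARLY TANGENT ELLIPSOIDS).** *For every $K\ge1$, there are $C_0\ge1$ and $\tau_0>0$ with the following property. For $D\ge4$ and $0<\tau\le\tau_0$, there are quadratic functions $h_1,\dots,h_{K+1}$ on $R^N$, $N=K(4K-3)D$, and a point $z^*\in[-1/2,1/2]^N$ such that:*

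(i) *$h_i(z)=\hat h_i(z,\tau,\tau^2)$, where $\hat h_i$ is a quadratic function of $N+2$ variables with integer data. These data and the norm of the Hessian of $\hat h_i$ are at most $C_0$. The quadratic part of $h_i$ is at least $2\|z\|^2$.*

(ii) *$z_1^*>0$, and $h_i(z^*)<0$ for all $i$.*

(iii) *If $h_i(z)\le0$ for all $i$, then $\|z-z^*\|\le C_0\delta$ and $z_1\le C_0\delta$.*

(iv) *If $t\ge\delta$ and $z^t=z^*+(t,0,\dots,0)$, then $h_i(z^t)\le C_0t^2$ for all $i$.*

(v) *There is a positive semidefinite quadratic form $h_0$, with integer data at most $C_0$, such that $h_0(z^*)\le C_0\delta^2$ and $h_0+\max_{i\ge1}h_i>0$ on $R^N$.*

PROOF. Fix rational points $\nu^1,\dots,\nu^{K+1}$ in the ball of Lemma 3.2(ii) whose convex hull has $0$ in its interior. Put

$$h_i=\kappa\,\Phi(\nu^i,\cdot),$$

where the integer $\kappa\ge8$ clears all denominators. The points and $\kappa$ can be chosen to depend only on $K$. The data of every cell are affine in $(z,\tau,\tau^2)$, and only $O(1)$ cells involve constants, $\tau$ or $\tau^2$. So (i) follows from Lemma 3.2(ii) and the counting in its proof.

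Take $(\lambda^*,z^*)$ from Lemma 3.3. Decrease $\tau_0$ so that $\lambda^*$ lies in the convex hull of the $\nu^i$. Then

$$\max_{i\ge1}h_i(z)\ge\kappa\,\Phi(\lambda^*,z),\qquad\forall\,z.\tag{10}$$

Put $\rho^*=\rho(\lambda^*)$ and $\epsilon=\|d(z^*)\|$, so that $0<z_1^*\le\epsilon\le C\delta$. By Lemmas 3.1 and 3.2(i), the function

$$\Phi(\lambda,z)+2\rho(\lambda)\|d(z)\|^2\tag{11}$$

is a combination, with smooth coefficients, of squares that vanish at $(\lambda^*,z^*)$. Hence (11) and its gradient in $(\lambda,z)$ vanish at that point.

Since $\Phi$ is affine in $\lambda$, it follows that

$$\Phi(\nu,z^*)=-2\epsilon^2\big(\rho^*+\langle\nabla\rho(\lambda^*),\nu-\lambda^*\rangle\big)=-2\epsilon^2\,\frac{1-\langle\lambda^*,\nu\rangle}{\rho^*}.$$

This is negative at every $\nu^i$, which proves (ii).

The function $\Phi(\lambda^*,\cdot)$ has value $-2\rho^*\epsilon^2$ at $z^*$, and its gradient there has norm $4\rho^*\epsilon$. By Lemma 3.2(ii),

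$$\Phi(\lambda^*,z)\ge-2\epsilon^2-4\epsilon\|z-z^*\|+\tfrac14\|z-z^*\|^2 .$$

If all $h_i(z)\le0$, then (10) gives $\|z-z^*\|\le17\epsilon$, and so $z_1\le18\epsilon$. This proves (iii).

The variable $z_1$ occurs only in the last cell of the first chain. By Lemma 3.3, the data of this cell are $O(\delta+t)$ at both $z^*$ and $z^t$. So $h_i(z^t)\le h_i(z^*)+C(\delta+t)^2$, which proves (iv).

Finally, let $h_0=3\kappa\|d(z)\|^2$. At $\lambda=\lambda^*$, the function (11) is at least $\frac14\|z-z^*\|^2$, because its value and gradient vanish at $z^*$. By (10),

$$h_0(z)+\max_{i\ge1}h_i(z)\ge\kappa\big(\tfrac14\|z-z^*\|^2+\|d(z)\|^2\big).$$

The right side is positive because $d(z^*)\ne0$. This proves (v). □

## 4. Applications to exact penalization.

### 4.1. The sharp estimate.

We use two families of programs. Throughout, $n\ge n_0$ and $B\ge\log_2n$, so both $n$ and $B$ may be assumed large.

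**EXAMPLE 4.1.** Let

$$X=\{x\in[-1,1]^n:\ 2^Bx_{i+1}=x_i,\ i=1,\dots,n-1\}.$$

Let $f(x)=2^{B-1}(2-x_1)$, and let $g_j(x)=x_n$ for all $j$. This program belongs to $\mathcal P(n,m,B)$, and $M_P=2^B$. The point $\hat x\in X$ with $\hat x_1=1$ has $V(\hat x)=m2^{-B(n-1)}\le1$. Therefore

$$\log_2\frac{M_P-f(\hat x)}{V(\hat x)^\gamma}\ge cB(1+\gamma n),\qquad\forall\,\gamma\in(0,1].\tag{12}$$

**EXAMPLE 4.2.** Let $m\ge2$ and $0\le k\le m-2$. Apply Theorem 3.1 with

$$K=m-k-1,\qquad D=\lfloor n/(4m^2)\rfloor,\qquad b=\lfloor B/3\rfloor,\qquad\tau=2^{-bD}.$$

Then

$$\log_2(1/\delta)=bD(D/2)^K\ge cBn^{m-k}.\tag{13}$$

The variables are $x=(z,\xi,\zeta)\in R^N\times R^{n'}\times R^k$, where $n'=n-N-k\ge2D$. Write $\xi_0=1$ and $\zeta_0=z_1$. Let

$$X=\{x\in[-1,1]^n:\ 2^b\xi_l=\xi_{l-1},\ l=1,\dots,n'\},\qquad f(x)=2-\zeta_k.$$

The $m$ constraint functions are

$$g_i(x)=\hat h_i(z,\xi_D,\xi_{2D})+C_1\sum_{l=1}^{n'}(2^b\xi_l-\xi_{l-1})^2,\qquad i=1,\dots,K+1,$$

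$$g_{K+1+l}(x)=\zeta_l^2-\zeta_{l-1},\qquad l=1,\dots,k.$$

On $X$ we have $\xi_D=\tau$ and $\xi_{2D}=\tau^2$, so that $g_i(x)=h_i(z)$ for $i\le K+1$.

We check that this program belongs to $\mathcal P(n,m,B)$. By Theorem 3.1(i), the quadratic part of $\hat h_i(z,\xi_D,\xi_{2D})$ is at least $\|z\|^2-C\|\xi\|^2$. The quadratic part of the sum is at least $(2^b-1)^2\|\xi\|^2\ge\|\xi\|^2$. So we can choose the integer $C_1$, depending only on $m$, such that the quadratic part of $g_i$ is at least $\|z\|^2+\|\xi\|^2$ for $i\le K+1$. All data are integers bounded by $C2^{2b}\le2^B$. By Theorem 3.1(ii), the point of $X$ with $z=z^*$ and $\zeta_1=\dots=\zeta_k=z_1^*$ is a Slater point.

Put $t=2C_0\delta$. By Theorem 3.1(iii), every feasible point satisfies $\zeta_k\le(t/2)^{2^{-k}}$. Let $\hat x\in X$ have $z=z^t$ and $\zeta_l=t^{2^{-l}}$ for $l=1,\dots,k$. It satisfies the last $k$ constraints. By Theorem 3.1(iv),

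$$M_P-f(\hat x)\ge\big(1-2^{-2^{-k}}\big)t^{2^{-k}},\qquad0<V(\hat x)\le mC_0t^2\le1 .$$

Together with (13), this gives

$$\log_2\frac{M_P-f(\hat x)}{V(\hat x)^\gamma}\ge cB\big(\gamma-2^{-k-1}\big)n^{m-k}-C,\qquad\forall\,\gamma\in(2^{-k-1},1].\tag{14}$$

**THEOREM 4.1 (SIZE OF THE LEAST EXACT PENALTY PARAMETER).** *For every $m\ge1$, there are $c,C,n_0>0$ such that the following statements hold for all $n\ge n_0$, $B\ge\log_2n$ and $\gamma\in(0,1]$, with $E$ defined by* (1).

(i) $cB\,E(\gamma)\le\log_2R_\gamma(n,m,B)\le CB\,E(\gamma)$.

(ii) *Some program in $\mathcal P(n,m,B)$, with an affine objective function satisfying $f\ge1$ on $X$, has the following property. Whenever $y\in R^m$ and $r\ge0$ satisfy $\inf_{x\in X}l_\gamma(x,y,r)=M_P$, we have*

$$\log_2(\|y\|_\infty+r)\ge cB\,E(\gamma).$$

*In particular, for fixed $m$ and $\gamma$,*

$$\log_2R_\gamma(n,m,B)=\Theta\big(Bn^{\max\{1,\;m-\lfloor\log_2(1/\gamma)\rfloor\}}\big).\tag{15}$$

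PROOF. The function $E$ is the sum of $1+\gamma n$ and $m-1$ further terms. The first is covered by (12), and each nonzero further term is covered by (14). Choose the example corresponding to the largest of these $m$ terms. Since $E\ge1$ and $B$ is large, the additive constant in (14) can be absorbed. We obtain a program and a point $\hat x\in X$ with

$$0<V(\hat x)\le1,\qquad M_P-f(\hat x)\ge2^{cBE(\gamma)}V(\hat x)^\gamma .\tag{16}$$

This and Theorem 2.2 prove (i).

Let $(y,r)$ be as in (ii). Taking $u_j=-g_j^+(\hat x)$ in the definition of $l_\gamma$, we get

$$M_P\le f(\hat x)+\|y\|_\infty V(\hat x)+rV(\hat x)^\gamma\le f(\hat x)+(\|y\|_\infty+r)V(\hat x)^\gamma .$$

So (ii) follows from (16).

Finally, $\lfloor\log_2(1/\gamma)\rfloor$ is the least integer $k\ge0$ with $\gamma>2^{-k-1}$. This gives (15). □

**REMARK 4.1.** By Theorem 4.1(ii), a nonzero multiplier supporting an exact penalty representation cannot avoid the lower bound. It can only move the large number from $r$ to $y$.

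### 4.2. Comparison of exact penalty functions.

The gap between the orders $1$ and $1/2$ already occurs for a single program.

**THEOREM 4.2.** *Let $m\ge2$, $n\ge n_0$ and $B\ge\log_2n$. Some program in $\mathcal P(n,m,B)$, with strongly convex constraints and an affine objective function, satisfies*

$$r_{1/2}\le\sqrt2,\qquad r_1\ge2^{cBn^m}.$$

PROOF. Take Example 4.2 with $k=0$. The bound on $r_1$ follows from (14).

Let $x\in X\setminus X_0$, and let $x'$ be its projection on $X_0$. The midpoint of $x$ and $x'$ lies in $X$ and is infeasible. Every $A_j-I$ is positive semidefinite, so (3) gives

$$0<\tfrac12V(x)-\tfrac14\|x-x'\|^2 .$$

As $f$ is $1$-Lipschitz, $M_P-f(x)\le\|x-x'\|\le\sqrt{2V(x)}$. □

Besides $q_\gamma$, the scheme of Huang and Yang (2003) produces the penalty functions

$$f+r\big(\max_jg_j^+\big)^\gamma,\qquad f+r\sum_j(g_j^+)^\gamma,\qquad L_\gamma=\Big[f^\gamma+r\sum_j(g_j^+)^\gamma\Big]^{1/\gamma}.\tag{17}$$

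The last is the nonlinear penalty function of Rubinov et al. (1999). The next result shows that only the order $\gamma$ affects the growth rate.

**THEOREM 4.3.** *Fix $m\ge1$ and $\gamma\in(0,1]$, and consider the programs in $\mathcal P(n,m,B)$ with $f\ge1$ on $X$. For large $n$ and each function in* (17), *the logarithm of the worst-case least exact penalty parameter has the order given in* (15).

PROOF. The penalty terms in (17) are within a factor $m$ of $V^\gamma$. Minimizing $L_\gamma$ is the same as minimizing $L_\gamma^\gamma$. For $1\le f(x)<M_P\le2^{O(B)}$, the mean value theorem gives

$$\gamma\,2^{-O(B)}\le\frac{M_P^\gamma-f(x)^\gamma}{M_P-f(x)}\le1.$$

So, for every program, each of the three least exact parameters is within a factor $\gamma^{-1}2^{O(B)}$ of $r_\gamma$. The programs in Examples 4.1 and 4.2 satisfy $f\ge1$ on $X$. The result follows from Theorem 4.1, because the order in (15) is at least $Bn$. □

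### 4.3. One binary variable.

In Huang and Yang (2003), $X$ may be any nonempty closed set. We show that the gain in (15) depends on the convexity of $X$.

**THEOREM 4.4.** *Let $m\ge2$, $n\ge n_0$ and $B\ge\log_2n$. There is a program* (P) *in $n$ continuous variables, ranging over a polytope in $[-1,1]^n$, and one binary variable, with the following properties. It has an affine objective function, $m$ convex quadratic constraints, integer data bounded by $2^B$, and a strictly feasible point. Moreover,*

$$2^{c\gamma Bn^m}\le r_\gamma=r_1^\gamma<+\infty,\qquad\forall\,\gamma\in(0,1].$$

PROOF. Take $X$ and $g_1,\dots,g_m$ from Example 4.2 with $k=0$, and take $h_0$ from Theorem 3.1(v). Consider

$$\inf\ 1+\zeta\quad\text{s.t. }(x,\zeta)\in X\times\{0,1\},\qquad g_j(x)+h_0(z)-\zeta\le0,\quad j=1,\dots,m.$$

The point with $z=z^*$ and $\zeta=1$ is strictly feasible. By Theorem 3.1(v), no point with $\zeta=0$ is feasible. So $M_P=2$.

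Let $\mu$ be the least value of $V$ on $X\times\{0\}$. It is positive by compactness, and taking $z=z^*$ shows that $\mu\le mC_0\delta^2$. The objective function equals $1$ when $\zeta=0$ and $2$ when $\zeta=1$. Hence Definition 2.1 gives $r_\gamma=\mu^{-\gamma}$. The conclusion follows from (13). □

**REMARK 4.2.** All the constants above depend on $m$. We have not determined the sharp growth when $m$ increases with $n$.

## References

Barvinok, A. I. 1993. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.* **10** 1–13.

Basu, S., A. Mohammad-Nezhad. 2024. Improved effective Łojasiewicz inequality and applications. *Forum Math. Sigma* **12**. arXiv:2211.10034.

Belevitch, V. 1968. *Classical Network Theory.* Holden-Day, San Francisco.

Bienstock, D., A. Del Pia, R. Hildebrand. 2023. Complexity, exactness, and rationality in polynomial optimization. *Math. Programming* **197** 661–692.

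Canny, J. 1990. Generalised characteristic polynomials. *J. Symbolic Comput.* **9** 241–250.

Dolgopolik, M. V. 2016. A unifying theory of exactness of linear penalty functions. *Optimization* **65** 1167–1202.

Grigoriev, D., D. V. Pasechnik. 2005. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Comput. Complexity* **14** 20–52.

Gu, X., S. Ahmed, S. S. Dey. 2020. Exact augmented Lagrangian duality for mixed integer quadratic programming. *SIAM J. Optim.* **30** 781–797.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** 263–265.

Huang, X. X., X. Q. Yang. 2003. A unified augmented Lagrangian approach to duality and exact penalization. *Math. Oper. Res.* **28** 533–552.

Jeronimo, G., D. Perrucci, E. Tsigaridas. 2013. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* **23** 241–255.

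Luo, X. D., Z. Q. Luo. 1994. Extension of Hoffman's error bound to polynomial systems. *SIAM J. Optim.* **4** 383–392.

Nie, J., K. Ranestad. 2009. Algebraic degree of polynomial optimization. *SIAM J. Optim.* **20** 485–502.

Pataki, G., A. Touzov. 2024. How do exponential size solutions arise in semidefinite programming? *SIAM J. Optim.* **34** 977–1005.

Robinson, S. M. 1975. An application of error bounds for convex programming in a linear space. *SIAM J. Control* **13** 271–273.

Rubinov, A. M., B. M. Glover, X. Q. Yang. 1999. Decreasing functions with applications to penalization. *SIAM J. Optim.* **10** 289–313.

Rubinov, A. M., X. Q. Yang, A. M. Bagirov. 2002. Penalty functions with a small penalty parameter. *Optim. Methods Softw.* **17** 931–964.

Wang, T., J. S. Pang. 1994. Global error bounds for convex quadratic inequality systems. *Optimization* **31** 1–12.
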